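\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\title{\LARGE \bf Mixed Regular and Impulsive LQR under Slow Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wB}{\widetilde{B}}
\newcommand{\mri}{\mathrm{mri}}
\newcommand{\Wr}{\mathrm{Wr}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We determine how much is gained by adding impulses to a zero-order hold when an unstable linear plant is sampled slowly. Consider a controllable single-input plant with a detectable quadratic cost, whose unstable eigenvalues have real parts $\alpha_1\geq\alpha_2\geq\cdots$. As the period $T$ tends to infinity outside a set of finite measure, the worst-case optimal cost grows like $e^{2\gamma T}$, up to powers of $T$. The rate is $\gamma=\alpha_2+\alpha_3+\cdots$ for regular or impulsive inputs alone, and $\gamma=\alpha_3+\alpha_5+\cdots$ for their mixture. In this sense, mixing takes at least the square root of the cost. Each period of disturbance preview deletes the first term of these sums. We then find the best rate over all holds with one or two channels, even when they are tailored to the plant and the period. No one-channel hold has a better rate than the zero-order hold. The mixed rate is within a sharp factor $3/2$ of the best two-channel rate, and equals it when no unstable eigenvalue is real. An example shows that some periods must be excluded even when none is pathological.
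\end{abstract}

\section{Introduction}

A sampled-data controller runs in open loop between two samples. For an unstable plant, the price of a long period therefore depends on what the hold device can do in the meantime. Daafouz, Loh\'eac and Postoyan \cite{DLP} proposed to apply, in each period, both a constant input and an impulse, like the basal and bolus doses of insulin therapy. They characterized the controllability of this mixed regular and impulsive (MRI) model and solved its linear quadratic regulator (LQR) problem, with and without preview of an impulsive disturbance. In their first example, the MRI cost lies well below the regular and the impulsive costs, also at periods where all three models are controllable. Controllability does not explain this gap, and the Riccati equation does not display its size. This raises two questions. How large is the gain from mixing? Could another pair of waveforms do better than a constant and an impulse?

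The dependence of the optimal cost on the period has been studied at least since \cite{Levis}. Convergence under fast sampling is established in \cite{Bourdin}, and the choice of sampling instants is addressed in, e.g., \cite{Bini,Antunes}. Holds designed for a given plant are investigated in \cite{Kabamba}. For preview control we refer to \cite{Moelja}, and to \cite{Liu}, where the cost for a fixed discrete-time plant is shown to converge geometrically with the preview length. Technically, the closest results concern the conditioning of Gramians with few inputs. Mullhaupt and Riedel \cite{MR} bound the condition number from below by a determinant argument. Other bounds rely on rational or polynomial approximation \cite{Penzl,BT,Pasqualetti,Olshevsky}. These estimates are one-sided and do not involve preview. The input vector minimizing a worst-case energy is studied in \cite{Belabbas}, for a single continuous-time input. To our knowledge, neither question above has been answered.

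In this paper, we answer both for large periods, at the level of exponential growth rates. For single-input plants, Theorem~\ref{thm:rate} gives the rate of every eigenvalue of the optimal cost matrix, for regular, impulsive and MRI control and for any fixed preview. It holds outside a set of periods of finite measure, and it allows complex, repeated and imaginary eigenvalues. It also covers generic multi-input plants whose unstable part is cyclic. For a single input, it implies that adding impulses lowers the rate at least as much as sampling twice as often. Theorem~\ref{thm:lower} then bounds from below the rate of any hold with a given number of channels. Theorem~\ref{thm:best} shows that, for single-input plants, this bound is the exact optimum for one and two channels. For two channels, this requires both a sharper form of the determinant bound of \cite{MR} and an explicit optimal hold.

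Section~\ref{sect:problem} formulates the problem. Growth rates are derived in Section~\ref{sect:rates}, and the hold is optimized in Section~\ref{sect:design}. Section~\ref{sect:examples} contains three examples and Section~\ref{sect:conclusion} some open points. The optimal two-channel hold is constructed in the appendix.\\

\noindent\textbf{Notation.} $\N$ is the set of non-negative integers, $I$ is the identity and $\delta$ is the Dirac mass. The singular values of $M$ are $s_1(M)\geq s_2(M)\geq\cdots$. The Wronskian is denoted by $\Wr$. We write $f\lesssim g$ if, for some constant $C$, $f\leq T^Cg$ for all large $T$, and $f\approx g$ if $f\lesssim g\lesssim f$. Such a relation holds \emph{for typical $T$} if it holds after removing a set of periods of finite Lebesgue measure. Unless otherwise stated, constants, thresholds and removed sets depend only on the plant, the weights, the preview length and the number of channels.

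\section{Problem statement}\label{sect:problem}

Given a period $T>0$ and a preview length $N\in\N$, consider
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu_c+B\sum_{k\in\N}u_{i_k}\delta(t-kT)+\wB\,\delta(t-NT),
\end{equation}
with $x(0^-)=0$, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $\wB\in\R^n$. The disturbance is known from time $0$, so $N=0$ is the usual LQR problem with initial state $\wB$. As in \cite{DLP}, the cost is
\begin{equation}\label{eq:cost}
\int_0^\infty\big(x^\top Qx+u_c^\top R_cu_c\big)dt+\sum_{k\in\N}u_{i_k}^\top R_iu_{i_k},
\end{equation}
with $Q\geq0$ and $R_c,R_i>0$.

\emph{Throughout, $(A,B)$ is controllable and $(Q,A)$ is detectable.} The eigenvalues of $A$ with positive real part are called unstable. We assume that there are $\nu\geq1$ of them, counted with multiplicity. They are listed as $\lambda_1,\ldots,\lambda_\nu$ in non-increasing lexicographic order, by real part and then by imaginary part. We set
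$$\alpha_j:=\mathrm{Re}\,\lambda_j\ \ (j\leq\nu),\qquad \alpha_j:=0\ \ (j>\nu).$$

\begin{defi}
A \emph{hold with $r$ channels} is an $r$-dimensional subspace $\cH$ of the Hilbert space $L^2([0,T];\R^m)\times\R^m$. An input is admissible for $\cH$ if $u_k:=(u_c(kT+\cdot),u_{i_k})\in\cH$ for all $k\in\N$.\hfill$\Box$
\end{defi}

The regular hold $\cH_c$ consists of constant inputs without impulse, and the impulsive hold $\cH_i$ of impulses alone. Each has $m$ channels. The MRI hold $\cH_\mri:=\cH_c\oplus\cH_i$ has $2m$ channels.

Let $J^\star(\wB)$ be the infimum of (\ref{eq:cost}) over admissible inputs. If it is finite for all $\wB$, it is a quadratic form $\wB^\top P\wB$. For MRI control, this is the form computed in \cite[Theorems 2 and 3]{DLP}. We denote the eigenvalues of $I+P$ by
$$J_1(\cH,T,N)\geq\cdots\geq J_n(\cH,T,N),$$
and set them to $+\infty$ if $J^\star$ is not finite everywhere. Thus $J_1$ is one plus the worst-case cost over unit disturbances. If $J_1\approx e^{2\gamma T}$ for typical $T$, we call $\gamma$ the \emph{rate}. Our goal is to compute the rates of the three holds above and to compare them with the best possible ones.

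\section{Growth rate analysis}\label{sect:rates}

Section~\ref{subsect:reduction} reduces the cost to a minimum-energy problem for the unstable modes. Section~\ref{subsect:rates} solves that problem asymptotically.

\subsection{Reduction to the unstable modes}\label{subsect:reduction}

All the excluded periods come from the following lemma.

\begin{lem}\label{lem:exp}
Let $f(T)=\sum_\omega f_\omega(T)e^{\omega T}$ be a finite non-empty sum, with distinct $\omega\in\C$ and non-zero polynomials $f_\omega$. Let $a:=\max\mathrm{Re}\,\omega$. Then $|f(T)|\approx e^{aT}$ for typical $T$, and for all large $T$ if the $\omega$ are real.\hfill$\Box$
\end{lem}

\begin{proof}
The upper bound and the real case are immediate. The Tur\'an--Nazarov inequality \cite{Nazarov} states that, for $g(t)=\sum_{j=1}^dc_je^{\omega_jt}$ and $E\subset[0,1]$ of measure $|E|>0$,
$$\sup_{[0,1]}|g|\leq e^{\max_j|\mathrm{Re}\,\omega_j|}\,(C_0/|E|)^{d-1}\sup_E|g|,$$
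where $C_0$ is an absolute constant. By letting exponents coalesce, it applies to $g=f(k+\cdot)$, $k\in\N$, with $d=\sum_\omega(1+\deg f_\omega)$. These functions lie in a fixed finite-dimensional space, and their coefficient of $t^{\deg f_\omega}e^{\omega t}$ is a fixed non-zero multiple of $e^{\omega k}$. Hence $\sup_{[0,1]}|g|\geq ce^{ak}$ for some $c>0$. The subset of $[k,k+1]$ on which $|f|\leq k^{-2d}e^{ak}$ thus has measure $O(k^{-2})$, which is summable.
\end{proof}

A fixed change of coordinates alters each $J_\ell$ by a bounded factor. We may thus take $A=\mathrm{diag}(A_+,A_0,A_-)$, where the blocks have eigenvalues with positive, zero and negative real parts. The same subscripts denote the corresponding components of other objects. For an element $(\phi,a)$ of a hold, let
$$\Phi(\phi,a):=Ba+\int_0^Te^{-At}B\phi(t)dt.$$
The norm of $\Phi_+$ is bounded independently of $T$, and $\|\Phi_0\|\lesssim1$. The state $x[k]:=x(kT^-)$ satisfies
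\begin{equation}\label{eq:discrete}
x[k+1]=e^{AT}\big(x[k]+\Phi u_k+\mathbf 1_{k=N}\wB\big).
\end{equation}
Let $Z:=e^{-A_+T}$ and let $\chi$ be its characteristic polynomial. For $G\in\R^{\nu\times r}$ and $\xi\in\R^\nu$, define
\begin{align*}
\cK&:=Z^{-N}\begin{bmatrix}G&ZG&\cdots&Z^{\nu-1}G\end{bmatrix},\\
\cE_G(\xi)&:=\inf\{|v|^2:\ \cK v=\xi\}.
\end{align*}
Since $\chi(z)\to z^\nu$ as $T\to\infty$, the companion matrix of $\chi$ tends to a nilpotent matrix. For large $T$, the remainder of $z^k$ modulo $\chi$ therefore has norm at most $C2^{-k}$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:truncation}
\cE_G\Big(\sum_{k\in\N}Z^{k-N}Gv_k\Big)\leq C\sum_{k\in\N}|v_k|^2
\end{equation}
for every square-summable sequence $(v_k)$, with $C$ independent of $G$ and $T$.

\begin{lem}\label{lem:reduction}
For each $T$, let $H$ be a linear map from $\R^r$ onto a hold, and let $G:=\Phi_+H$. The following estimates are uniform in $\wB$.

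(i) If $|v|\lesssim\|Hv\|$ uniformly in $v$, then $J^\star(\wB)\gtrsim\cE_G(\wB_+)$.

(ii) Suppose that $\|H\|\lesssim1$ and that the columns of $\Phi_0H$ include those of $B_0$, or those of $\int_0^Te^{-A_0t}B_0dt$. Then $J^\star(\wB)\lesssim|\wB|^2+\cE_G(\wB_+)$ for typical $T$. This holds for all large $T$ if $A$ has no non-zero imaginary eigenvalue.\hfill$\Box$
\end{lem}

\begin{proof}
Write $u_k=Hv_k$. By (\ref{eq:discrete}), for $K>N$,
\begin{equation}\label{eq:moment}
Z^Kx_+[K]=Z^N\wB_++\sum_{k<K}Z^kGv_k.
\end{equation}

(i) Choose $L$ such that $A+LQ$ is Hurwitz, and write $Ax=(A+LQ)x-LQx$ in (\ref{eq:plant}). If the cost is finite, then $Qx$ and $u_c$ are square integrable and $(u_{i_k})$ is square summable, so $x$ is bounded. The left-hand side of (\ref{eq:moment}) then tends to zero. Since the cost is $\gtrsim\sum|v_k|^2$, (\ref{eq:truncation}) gives the claim.

(ii) Suppose that $\cE_G(\wB_+)$ is finite. Take $v=(v_0,\ldots,v_{\nu-1})$ of least norm with $\cK v=-\wB_+$. Add to this sequence the coefficients of $\chi(z)\sum_{k<n}v_k'z^k$. As $\chi(Z)=0$, the right-hand side of (\ref{eq:moment}) vanishes at $K:=2n+N$, whatever $v'$ is. With $Y:=e^{-A_0T}$ and $G_0:=\Phi_0H$, the component $x_0[K]$ also vanishes provided that
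$$\chi(Y)\sum_{k<n}Y^kG_0v_k'=-Y^N\wB_0-\sum_{k<\nu}Y^kG_0v_k.$$
We have $\|Y\|\lesssim1$ and $|\det\chi(Y)|\to1$, so $\|\chi(Y)^{-1}\|\lesssim1$. Consider the Kalman matrix of $Y$ and the columns named in (ii). It has full row rank for small $T>0$ \cite[Chapter~3]{CF}. One of its maximal minors is thus a non-zero function as in Lemma~\ref{lem:exp}, with imaginary exponents. These exponents are zero if $A_0$ is nilpotent. For the periods in the statement, we can therefore solve the equation with $|v'|\lesssim|v|+|\wB|$.

To estimate the cost, integrate $x_+$ backward from time $KT$, and $x_0$, $x_-$ forward from time $0$. This gives $|x(t)|\lesssim|v|+|\wB|$ on $[0,KT]$. Afterwards the input, $x_+$ and $x_0$ are zero, and $x_-$ decays exponentially.
\end{proof}

\subsection{Regular, impulsive and MRI rates}\label{subsect:rates}

A single formula covers the three holds and all preview lengths.

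\begin{thm}\label{thm:rate}
Let $N\in\N$, let $\cH$ be $\cH_c$, $\cH_i$ or $\cH_\mri$, and let $r$ be its number of channels. Assume that either

(a) $m=1$; or

(b) each unstable eigenvalue has geometric multiplicity one, and $B$ lies outside a proper algebraic subset of $\R^{n\times m}$ that depends on $A$ and $N$.

Then, for typical $T$ and $\ell=1,\ldots,n$,
\begin{equation}\label{eq:rate}
J_\ell(\cH,T,N)\approx\exp\Big(2T\sum_{j\geq N+1}\alpha_{\ell+jr}\Big).
\end{equation}
If all eigenvalues of $A$ in the closed right half-plane are real, (\ref{eq:rate}) holds for all large $T$.\hfill$\Box$
\end{thm}

For $m=1$, the three rates are thus
\begin{align*}
\gamma_c=\gamma_i&=\alpha_{N+2}+\alpha_{N+3}+\alpha_{N+4}+\cdots,\\
\gamma_\mri&=\alpha_{2N+3}+\alpha_{2N+5}+\alpha_{2N+7}+\cdots.
\end{align*}
They do not depend on the weights. The $r(N+1)$ fastest modes do not contribute, and the rate is zero exactly when $\nu\leq r(N+1)$.

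\begin{proof}
\emph{Step 1: reduction.} With the natural parametrization $H$, both parts of Lemma~\ref{lem:reduction} apply. The impulsive channels contribute the columns of $B_+$ to $G$, and the regular channels those of $(I-Z)A_+^{-1}B_+$. Modulo $\chi$, the polynomial $1-z$ has the inverse $(1-\chi(z)/\chi(1))/(1-z)$, whose coefficients are bounded for large $T$. By (\ref{eq:truncation}), dropping the factor $I-Z$ changes $\cE_G$ by a bounded factor. We may hence take for $G$ the constant matrix
\begin{equation}\label{eq:G}
A_+^{-1}B_+,\qquad B_+,\qquad\text{or}\qquad\begin{bmatrix}A_+^{-1}B_+&B_+\end{bmatrix}.
\end{equation}
When $\cK$ has full row rank, $\cE_G(\xi)=\xi^\top(\cK\cK^\top)^{-1}\xi$. For the periods allowed by Lemma~\ref{lem:reduction}, the min-max principle then gives $J_\ell\approx1$ for $\ell>\nu$, and
\begin{equation}\label{eq:Js}
J_\ell\approx1+s_{\nu+1-\ell}(\cK)^{-2},\qquad\ell\leq\nu.
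\end{equation}
The product $s_1(\cK)\cdots s_d(\cK)$ is comparable to the largest $d\times d$ minor of $\cK$, which we now estimate.

Fix a real cyclic vector $b$ of $A_+$. In case (a), take the first column of $G$. As coordinates of $f(A_+)b$, use the derivatives of $f$ at each unstable eigenvalue $\lambda$, of order less than its multiplicity. These coordinates do not depend on $T$. In a row attached to $\lambda$, each entry of $Z^kG$ is $e^{-k\lambda T}$ times a polynomial in $T$.

\emph{Step 2: upper bound on minors.} Let $1\leq d\leq\nu$. Column $a$ of $\cK$ carries the power $k_a:=\lceil a/r\rceil-1-N$ of $Z$. For $a\leq d$, put $j_a:=a$ if $k_a<0$ and $j_a:=\nu-d+a$ otherwise. Let
$$E_d:=\sum_{a=1}^dk_a\alpha_{j_a},\qquad E_0:=0.$$
Each term of a $d\times d$ minor is a polynomial times $\exp(-T\sum_ak_a'\lambda_{j_a'})$, where $k_a'\geq k_a$ and the $j_a'$ are distinct. The sum $\sum_ak_a'\alpha_{j_a'}$ does not increase if we replace $k_a'$ by $k_a$ and then sort the $j_a'$ increasingly. After sorting, $a\leq j_a'\leq\nu-d+a$, so the sum is at least $E_d$. All $d\times d$ minors are thus $\lesssim e^{-E_dT}$ in modulus.

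\emph{Step 3: one minor attains the bound.} Suppose first that
\begin{equation}\label{eq:krylov}
G=\begin{bmatrix}b&A_+b&\cdots&A_+^{r-1}b\end{bmatrix},
\end{equation}
which is true in case (a). Column $a$ of $\cK$ then represents the function $f_a(s)e^{-k_aTs}$, where $f_a(s):=s^{(a-1)\bmod r}$. Let $n_\lambda$ be the number of occurrences of $\lambda$ among $\lambda_{j_1},\ldots,\lambda_{j_d}$. Let $\Delta(T)$ be the minor formed by the first $d$ columns and by the derivatives of order less than $n_\lambda$ at each $\lambda$. Laplace expansion gives
$$\Delta(T)=\sum\pm\prod_\lambda\Wr\big(f_ae^{-k_aTs}:a\in\mathcal I_\lambda\big)(\lambda),$$
where the sum runs over the partitions of $\{1,\ldots,d\}$ into sets $\mathcal I_\lambda$ of sizes $n_\lambda$.

The \emph{type} of a partition is the array $n_{\lambda k}:=\#\{a\in\mathcal I_\lambda:k_a=k\}$. The corresponding term is a polynomial times $e^{-\omega T}$, with $\omega=\sum n_{\lambda k}k\lambda$. Suppose that $n_{\lambda k}n_{\lambda'k'}>0$, where $k>k'$ and $\lambda$ is lexicographically larger than $\lambda'$. Exchanging two columns then lowers $\omega$ lexicographically, by $(k-k')(\lambda-\lambda')$. The only type admitting no such exchange is that of $\mathcal I_\lambda=\{a:\lambda_{j_a}=\lambda\}$. It is therefore the only type giving the least value $\omega_\star$, and $\mathrm{Re}\,\omega_\star=E_d$.

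We show that the terms of this type do not cancel. The Wronskian of $g_1,\ldots,g_p$ at $\lambda$ is the value of
$$\prod_{a<a'}(\partial_{a'}-\partial_a)\;g_1(s_1)\cdots g_p(s_p)$$
at $s_1=\cdots=s_p=\lambda$. Factoring out the exponentials replaces $\partial_a$ by $\partial_a-k_aT$, and each pair with $k_a\neq k_{a'}$ then has the leading term $(k_a-k_{a'})T$. Up to a non-zero constant, the coefficient of the highest possible power of $T$ in front of $e^{-\omega_\star T}$ is thus
\begin{equation}\label{eq:leading}
\sum\pm\prod_k\prod_\lambda\Wr\big(f_a:a\in\mathcal I_\lambda,\ k_a=k\big)(\lambda),
\end{equation}
summed over the partitions of this type. The number of inversions between columns with different $k_a$ depends only on the type. Up to a sign, (\ref{eq:leading}) therefore factors over $k$. The factor with index $k$ is the Laplace expansion of the confluent Vandermonde determinant with nodes $\lambda$ and multiplicities $n_{\lambda k}$, which is non-zero. Lemma~\ref{lem:exp} gives $|\Delta(T)|\approx e^{-E_dT}$ for typical $T$, and for all large $T$ in the real case.

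In case (b), interlace the columns of the two blocks of the last matrix in (\ref{eq:G}). The coefficient of $\Delta$ just considered is a polynomial in the entries of $B$. It is not identically zero, because (\ref{eq:krylov}) holds when column $j$ of $B_+$ is $A_+^jb$, $A_+^{j-1}b$ or $A_+^{2j-1}b$, for $\cH_c$, $\cH_i$ or $\cH_\mri$ respectively. We exclude the zeros of these finitely many polynomials.

\emph{Step 4: conclusion.} By Steps 2 and 3, $s_d(\cK)\approx e^{-(E_d-E_{d-1})T}$. Let $d=\nu+1-\ell$. If $d\leq rN$, then $E_d-E_{d-1}=k_d\alpha_d<0$. So $J_\ell\approx1$ by (\ref{eq:Js}), and the sum in (\ref{eq:rate}) is indeed zero. If $d>rN$, then, as $k_{rN+1}=0$,
$$E_d-E_{d-1}=\sum_{a=rN+2}^d(k_a-k_{a-1})\,\alpha_{\ell+a-1}.$$
The difference $k_a-k_{a-1}$ is $1$ if $r$ divides $a-1$, and $0$ otherwise. This is the sum in (\ref{eq:rate}).
\end{proof}

Theorem~\ref{thm:rate} and the inequality $2\alpha_{\ell+2j}\leq\alpha_{\ell+2j-1}+\alpha_{\ell+2j}$ give the gain from mixing.

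\begin{cor}\label{cor:sqrt}
Let $m=1$ and $N\in\N$. For typical $T$ and every $\ell$,
\begin{align*}
J_\ell(\cH_\mri,T,N)&\lesssim J_\ell(\cH_c,T,2N)^{1/2}\\
&\approx J_\ell(\cH_c,T/2,2N).
\end{align*}
The same holds with $\cH_i$ in place of $\cH_c$.\hfill$\Box$
\end{cor}

The last expression corresponds to a regular controller that samples twice as often and has the same preview time $NT$.

\begin{rem}\label{rem:fixed}
Under the assumptions of Theorem~\ref{thm:rate}, the worst-case rate $\gamma$ is also the rate of almost every fixed disturbance. Indeed, with $G$ as in (\ref{eq:G}),
$$1+\cE_G(\xi)=\det(\cK\cK^\top+\xi\xi^\top)/\det(\cK\cK^\top).$$
By Lemmas~\ref{lem:exp} and~\ref{lem:reduction}, $1+J^\star(\wB)\approx e^{2\gamma(\wB)T}$ for some $\gamma(\wB)\in[0,\gamma]$ and typical $T$. Here the constants and the removed set depend on $\wB$. If $\gamma>0$, the set of $\wB$ with $\gamma(\wB)<\gamma$ is a subspace, since $\sqrt{J^\star}$ is a seminorm. It is a proper subspace, since $J_1\leq1+\mathrm{tr}\,P$.\hfill$\Box$
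\end{rem}

\section{Optimal hold design}\label{sect:design}

We now let the waveforms depend freely on the plant, the period and the preview. Section~\ref{subsect:lower} gives a bound valid for any number of channels. Section~\ref{subsect:best} shows that, for single-input plants, it is attained with one and with two channels.

\subsection{A bound for every hold}\label{subsect:lower}

Given $r$ and $N$, let $p_j:=\alpha_{r(N+1)+j}$ for $j\geq1$, and
\begin{equation}\label{eq:gammastar}
\gamma_r^\star:=\max_{k\in\N,\ 1\leq q\leq r}\ \frac1q\sum_{j=k(r-q)+1}^{kr+q}p_j.
\end{equation}

\begin{thm}\label{thm:lower}
For any $m,r\geq1$ and $N\in\N$,
$$J_1(\cH,T,N)\gtrsim e^{2\gamma_r^\star T}$$
for all large $T$, uniformly over all holds $\cH$ with $r$ channels.\hfill$\Box$
\end{thm}

Formula (\ref{eq:gammastar}) has the form of the pigeonhole bounds for scheduling jobs of lengths $p_j$ on $r$ machines; see, e.g., \cite{DM}. Among the $kr+q$ longest jobs, some $q$ machines must receive at least $q(k+1)$.

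For $N=0$ and diagonalizable $A$, the terms with $q=1$ can also be derived from the rational approximation bounds of \cite{Penzl,BT}. In the same setting, \cite[Theorem~4.4]{MR} corresponds to the rate $\frac1r\sum_j\alpha_j-\alpha_1$, which equals $\gamma_1^\star$ when $r=1$. The terms with $q=r$ improve it to $\frac1r\sum_{j>r}\alpha_j$. Like \cite{MR}, the proof uses input normal coordinates.

\begin{proof}
Fix $k$ and $q$, and set
\begin{gather*}
K:=k+N+1,\qquad\nu':=\min(\nu,Kr+q),\\
\theta:=K(r-q)+q(N+1).
\end{gather*}
The sum in (\ref{eq:gammastar}) is $\Sigma:=\alpha_{\theta+1}+\cdots+\alpha_{\nu'}$. We may assume that $\theta<\nu'$ and $J_1<\infty$.

Let $H$ be an isometry onto $\cH$, so that $G=\Phi_+H$ is bounded uniformly in $\cH$ and $T$. By Lemma~\ref{lem:reduction}(i), $\cK$ has full row rank and $\Gamma:=1+1/s_\nu(\cK)\lesssim J_1^{1/2}$. Put $A_+$ in complex lower triangular Jordan form, with diagonal $\lambda_1,\ldots,\lambda_\nu$, and keep the first $\nu'$ coordinates. From now on, $Z$, $G=[g_1\ \cdots\ g_r]$, $\cK$ and $\chi$ refer to this subsystem. Deleting rows does not decrease the least singular value, so $\cK$ has a right inverse of norm $O(\Gamma)$.

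\emph{Step 1: a basis of chains.} We claim that there are $\kappa_1,\ldots,\kappa_r\in\N$, with sum $\nu'$, such that the matrix $S$ with columns $Z^ag_j$, $0\leq a<\kappa_j$, is invertible and
\begin{equation}\label{eq:chains}
\|S^{-1}Z^aG\|\leq C\quad\text{for all }a\in\N,
\end{equation}
where $C$ depends only on $\nu'$ and $r$.

Let $W:=\sum_{a\in\N}Z^aGG^*(Z^*)^a$, $\hat Z:=W^{-1/2}ZW^{1/2}$ and $\hat G:=W^{-1/2}G$. Then $\hat Z\hat Z^*+\hat G\hat G^*=I$, and $\hat Z$ has spectral radius at most $1/2$ for large $T$. The pairs with these two properties form a compact set. Each of them has Gramian $I$, so it is controllable and has a basis $\hat S$ of the required form. The largest value of $|\det\hat S|$ over the choices of $(\kappa_j)$ is continuous and positive on this compact set, hence bounded below. As $\|\hat Z^a\hat G\|\leq1$, the maximizing $\hat S$ has a uniformly bounded inverse. The claim follows from $S^{-1}Z^aG=\hat S^{-1}\hat Z^a\hat G$.

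By (\ref{eq:chains}), $S^{-1}Z^N\cK$ is bounded. Therefore
\begin{equation}\label{eq:SZN}
\|S^{-1}Z^N\|=O(\Gamma).
\end{equation}
Order the channels so that $\kappa_1\geq\cdots\geq\kappa_r$. Then $d:=\sum_{j>q}\kappa_j\leq K(r-q)$. Otherwise $\kappa_{q+1}\geq K+1$, and the $\kappa_j$ would sum to more than $K(r-q)+q(K+1)=Kr+q$.

\emph{Step 2: a minor of the resolvent.} Let $q'$ be the number of non-zero integers among $\kappa_1,\ldots,\kappa_q$. Index the rows and columns of $M(z):=zI-S^{-1}ZS$ by the pairs $(j,a)$. For $a<\kappa_j-1$, column $(j,a)$ has $z$ in row $(j,a)$, $-1$ in row $(j,a+1)$, and zeros elsewhere.

For each $j\leq q'$, delete row $(j,0)$ and column $(j,\kappa_j-1)$. The remaining matrix is block triangular. The first $q'$ chains give a block of determinant $\pm1$, and the other chains give a principal block of $M(z)$ of size $d$. The determinant is thus $\pm\psi(z)$, with $\psi$ monic of degree $d$. By Jacobi's identity for complementary minors, $\pm\psi(z)/\chi(z)$ is a $q'\times q'$ minor of $M(z)^{-1}$ in the columns $(j,0)$, $j\leq q'$. These columns are
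\begin{multline}\label{eq:resolvent}
S^{-1}(zI-Z)^{-1}g_j=\sum_{a<N}z^{-a-1}S^{-1}Z^ag_j\\
+z^{-N}S^{-1}Z^N(zI-Z)^{-1}g_j.
\end{multline}

\emph{Step 3: evaluation.} Let $\rho:=2e^{-\alpha_{\theta+1}T}$. For large $T$, we have $\rho<1$, and each eigenvalue of $Z$ has modulus at most $\rho/2$ or at least $2\rho$. Each Jordan block of $A_+$ gives a block $\zeta(I+U)$ of $Z$, with $U$ nilpotent and $\|U\|\lesssim1$. A finite Neumann series then shows that $\|(zI-Z)^{-1}\|\lesssim1/\rho$ on the circle $|z|=\rho$. By (\ref{eq:chains}) and (\ref{eq:SZN}), the norm of (\ref{eq:resolvent}) is $\lesssim\Gamma\rho^{-N-1}$ there.

On the same circle, $|\chi(z)|\lesssim\rho^\theta e^{-\Sigma T}$. By Cauchy's estimate, $|\psi(z)|\geq\rho^d\geq\rho^{K(r-q)}$ at some point of the circle. Since $\Gamma\rho^{-N-1}\geq1$ and $q'\leq q$,
$$(\Gamma\rho^{-N-1})^q\gtrsim\rho^{K(r-q)-\theta}e^{\Sigma T}=\rho^{-q(N+1)}e^{\Sigma T}.$$
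Hence $J_1\gtrsim\Gamma^2\gtrsim e^{2\Sigma T/q}$.
\end{proof}

\subsection{The best holds with one and two channels}\label{subsect:best}

For $r=1$, (\ref{eq:gammastar}) reads $\gamma_1^\star=\sum_{j\geq N+2}\alpha_j$. For $r=2$, with $p_j=\alpha_{2N+2+j}$, it reads
\begin{equation}\label{eq:gamma2}
\gamma_2^\star=\max\Big\{\frac12\sum_{j\geq1}p_j,\ \max_{k\in\N}\,(p_{k+1}+\cdots+p_{2k+1})\Big\}.
\end{equation}

\begin{thm}\label{thm:best}
Let $m=1$, $N\in\N$ and $r\in\{1,2\}$. For typical $T$,
$$\inf_{\dim\cH=r}J_1(\cH,T,N)\approx e^{2\gamma_r^\star T}.$$
This holds for all large $T$ if all eigenvalues of $A$ in the closed right half-plane are real.\hfill$\Box$
\end{thm}

The case $r=1$ follows from Theorems~\ref{thm:rate} and~\ref{thm:lower}, because $\gamma_1^\star=\gamma_c$. No single waveform thus has a better rate than the zero-order hold. In particular, the gain of MRI control in rate is lost if the impulse is a fixed multiple of the constant input. The case $r=2$ is proved in the appendix. It locates the MRI hold, whose waveforms do not depend on the plant, among all two-channel holds.

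\begin{cor}\label{cor:ratio}
Let $m=1$ and $N\in\N$. Then
$$\gamma_2^\star\leq\gamma_\mri\leq\tfrac32\gamma_2^\star.$$
The first inequality is an equality if $\nu\leq2N+4$, or if no unstable eigenvalue is real. The factor $3/2$ is attained by some plants with $\gamma_2^\star>0$.\hfill$\Box$
\end{cor}

\begin{proof}
The first inequality follows from Theorems~\ref{thm:rate} and~\ref{thm:lower}. The second is Graham's argument for list scheduling \cite{Graham}: since $2p_{2j+1}\leq p_{2j}+p_{2j+1}$,
$$\gamma_\mri=p_1+p_3+\cdots\leq\tfrac12p_1+\tfrac12\textstyle\sum_jp_j\leq\tfrac32\gamma_2^\star.$$
If $\nu\leq2N+4$, then $\gamma_\mri=p_1\leq\gamma_2^\star$. If no unstable eigenvalue is real, then $p_{2j-1}=p_{2j}$ for all $j$, so $\gamma_\mri=\frac12\sum_jp_j\leq\gamma_2^\star$. Finally, $(p_j)=(2,1,1,0,\ldots)$ gives $\gamma_\mri=3$ and $\gamma_2^\star=2$.
\end{proof}

\section{Examples}\label{sect:examples}

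\subsection{The first example of \cite{DLP}}

The data are
$$A=\begin{bmatrix}0&1\\-6&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad\wB=\begin{bmatrix}1\\1\end{bmatrix},$$
and $Q=\mathrm{diag}(1,0)$, so $\alpha_1=\alpha_2=1/2$. Without preview, $\gamma_c=\gamma_i=1/2$ and $\gamma_\mri=0$. The proper subspace of Remark~\ref{rem:fixed} contains the range of $G$. It is therefore spanned by $A^{-1}B=(-1/6,0)^\top$ for regular control, and by $B$ for impulsive control. Neither line contains $\wB$.

For typical $T$, the regular and impulsive costs plotted in \cite[Fig.~1]{DLP} thus grow like $e^T$, up to powers of $T$, whereas the MRI cost grows at most polynomially. One period of preview brings all three rates to zero.

\subsection{Six real unstable modes}

Let $m=1$ and $A=\mathrm{diag}(7,6,5,3,2,1)$. The following rates are valid for all large $T$.
\begin{center}
\begin{tabular}{l|ccc}
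&$N=0$&$N=1$&$N=2$\\\hline
regular or impulsive&$17$&$11$&$6$\\
MRI&$7$&$2$&$0$\\
best two-channel hold&$11/2$&$2$&$0$
\end{tabular}
\end{center}
For $N=0$ and $r=2$, the determinant bound of \cite{MR} and the terms of (\ref{eq:gammastar}) with $q=1$ both give $5$, below the true optimum $11/2$. Moreover, this optimum cannot be reached by assigning each mode to a single channel. The one-channel bounds for the two groups of modes would be integers with sum at least $11$, so one of them would be at least $6$.

\subsection{Cost peaks without pathological periods}

Let $m=1$ and $N=0$, and let $A$ have the eigenvalues $3$, $2+i$, $2-i$, $1$. Put $z_j:=e^{-\lambda_jT}$. In the coordinates of the proof of Theorem~\ref{thm:rate}, row $j$ of $\cK$ for MRI control is
$$(1,\ \lambda_j,\ z_j,\ \lambda_jz_j,\ z_j^2,\ \lambda_jz_j^2,\ z_j^3,\ \lambda_jz_j^3).$$
Only $z_2$ and $z_3$ can coincide, and $(1,\lambda_2)$, $(1,\lambda_3)$ are independent. By the Hautus test, the MRI model is controllable for every $T>0$. Theorem~\ref{thm:rate} gives $J_1\approx e^{4T}$ for typical $T$.

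The minor on the first four columns is
$$-4i\cos(T)\,e^{-3T}+O(e^{-4T}).$$
Every other $4\times4$ minor involves powers of $z_j$ that are at least $(0,0,1,2)$, and is thus $O(e^{-4T})$. The one on columns $1,2,3,5$ is
$$2i(\cos T-\sin T)\,e^{-4T}+O(e^{-5T}).$$
The $3\times3$ minors are $O(e^{-T})$, and the one on rows $2,3,4$ and columns $1,2,3$ has exactly this order. Along $T\in\pi/2+\pi\N$, we obtain $s_4(\cK)\approx e^{-3T}$. Here (\ref{eq:Js}) holds for all large $T$, so
$$J_1(\cH_\mri,T,0)\approx e^{6T}\quad\text{for }T\in\pi/2+\pi\N.$$
The restriction to typical periods in Theorem~\ref{thm:rate} is therefore needed even when no period is pathological. These exponentially high peaks lie halfway between the pathological periods $\pi,2\pi,\ldots$ of the regular model.

\section{Conclusion}\label{sect:conclusion}

For single-input plants and typical large periods, adding impulses to a zero-order hold at least halves the exponential growth rate of the LQR cost. No reshaping of a single waveform lowers that rate, and the MRI rate is at most $3/2$ times the best rate of any two waveforms.

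The results are asymptotic, and the polynomial factors, through which the weights act, have not been determined. We have also left open the optimal rate with three or more channels, and the rates of non-generic multi-input plants.

\section*{Appendix: Proof of Theorem~\ref{thm:best} for $r=2$}

Write $\gamma:=\gamma_2^\star$ and $L:=N+1$. By Theorem~\ref{thm:lower}, it suffices to construct a hold with at most two channels such that $J_1\lesssim e^{2\gamma T}$, since enlarging a hold does not increase the cost.

\emph{Step 1: choice of scales.} The sequence $\sigma_l:=\sum_{j>l}\alpha_j$, $l\in\N$, is convex, non-increasing and eventually zero. So is
$$\tau_k:=\max(\sigma_{k+L}-\gamma,0),\qquad k\in\N.$$
Let $\mu$ be the first index with $\tau_\mu=0$, and let $\beta_k:=\tau_{k-1}-\tau_k$. Then $\beta_1\geq\cdots\geq\beta_\mu>0$. For $s\geq0$, define
\begin{align*}
F(s)&:=\sum_{j=1}^\nu\min(s,\alpha_j)=\min_{l\in\N}\,(ls+\sigma_l),\\
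h(s)&:=\sum_{k=1}^\mu\min(s,\beta_k)=\min_{k\in\N}\,(ks+\tau_k).
\end{align*}
We claim that
\begin{equation}\label{eq:sandwich}
F(s)-Ls-\gamma\leq h(s)\leq\tfrac12F(s).
\end{equation}
The first inequality follows from $\tau_k\geq\sigma_{k+L}-\gamma$. For the second, let $l\in\N$, $k:=\lfloor l/2\rfloor$ and $k':=\lceil l/2\rceil$. As $2h(s)\leq ls+\tau_k+\tau_{k'}$, it is enough to bound by $\sigma_l$ each term in
$$\tau_k+\tau_{k'}=\max\{0,\ \sigma_{k+L}-\gamma,\ \sigma_{k+L}+\sigma_{k'+L}-2\gamma\}.$$
For the last term, convexity and (\ref{eq:gamma2}) give
$$\sigma_{k+L}+\sigma_{k'+L}\leq\sigma_l+\sigma_{2L}\leq\sigma_l+2\gamma.$$
For the middle term, $\sigma_{k+L}-\sigma_l\leq\sigma_{k+L}-\sigma_{2k+1}$. This is non-positive if $k<L$. Otherwise it equals $p_{k-L+1}+\cdots+p_{2(k-L)+1}$, which is at most $\gamma$ by (\ref{eq:gamma2}). This proves (\ref{eq:sandwich}).

\emph{Step 2: the hold.} Let $w_k:=ke^{-\beta_kT}$ and
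$$a_1(z):=\prod_{k=1}^\mu(z-w_k),\qquad a_2(z):=\prod_{k=1}^\mu(z+w_k),$$
where empty products equal one. Such mirrored products with geometrically spread zeros are familiar from Newman's approximation of $|x|$ \cite{Newman}. Since $w_{k'}/w_k\geq k'/k$ for $k'>k$, any two distinct zeros $\omega,\omega'$ of $a_1a_2$ satisfy $|\omega-\omega'|\approx\max(|\omega|,|\omega'|)$. The zeros are simple, and
\begin{equation}\label{eq:derivative}
|(a_1a_2)'(\pm w_k)|\approx e^{-2h(\beta_k)T}/w_k.
\end{equation}

Let $V_\lambda\subset\C^\nu$ be the generalized eigenspace of $A_+$ for $\lambda$. Let $D$ act on each $V_\lambda$ as the scalar $e^{h(\mathrm{Re}\,\lambda)T}$. The matrix $D$ is real and commutes with $Z$. Define
$$g_j:=D\,a_j(Z)B_+\in\R^\nu,\qquad j=1,2.$$
On $V_\lambda$, we have $\|a_j(Z)\|\lesssim e^{-h(\mathrm{Re}\,\lambda)T}$, so $|g_j|\lesssim1$. By controllability, the map $\phi\mapsto\int_0^1e^{-At}B\phi(t)dt$ has a bounded right inverse. There are thus real functions $\phi_1,\phi_2$, supported in $[0,1]$ and with $L^2$ norms $\lesssim1$, such that
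$$\Phi(\phi_1,0)=(g_1,B_0,0),\qquad\Phi(\phi_2,0)=(g_2,0,0).$$
The hold is the range of $Hv:=(v_1\phi_1+v_2\phi_2,0)$. Lemma~\ref{lem:reduction}(ii) applies with $G=[g_1\ g_2]$, so it remains to show that $\cE_G(\xi)\lesssim e^{2\gamma T}|\xi|^2$.

By (\ref{eq:truncation}), linearity and passage to real parts, the following suffices. For each $\lambda$ and each unit vector $\xi\in V_\lambda$, we find complex polynomials $f_1,f_2$, of bounded degree and with coefficients $\lesssim e^{\gamma T}$, such that $y:=a_1f_1+a_2f_2$ satisfies
\begin{equation}\label{eq:interpolation}
y(Z)B_+=D^{-1}Z^N\xi.
\end{equation}
Indeed, (\ref{eq:interpolation}) means that $Z^{-N}(f_1(Z)g_1+f_2(Z)g_2)=\xi$.

\emph{Step 3: construction of $y$.} Let $\alpha:=\mathrm{Re}\,\lambda$, $\zeta:=e^{-\lambda T}$ and $d:=\dim V_\lambda$. Write $\chi(z)=(z-\zeta)^d\chi_1(z)$. We look for
$$y(z)=\chi_1(z)\sum_{l=0}^{d-1}\eta_l\,\zeta^{d-1-l}(z-\zeta)^l.$$
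On $V_\lambda$, we have $Z=\zeta(I+U)$, where $U:=e^{-(A_+-\lambda I)T}-I$ is nilpotent and polynomial in $T$. On the other generalized eigenspaces, $\chi_1(Z)$ vanishes. If $b_\lambda$ denotes the component of $B_+$ in $V_\lambda$, then
$$y(Z)B_+=\zeta^{d-1}\chi_1(Z)\sum_{l=0}^{d-1}\eta_lU^lb_\lambda.$$
As $m=1$, the vectors $(A_+-\lambda I)^lb_\lambda$, $l<d$, form a basis of $V_\lambda$. In this basis, the vectors $U^lb_\lambda$ form a triangular matrix with polynomial entries and diagonal $(-T)^l$. Its inverse has norm $\lesssim1$.

For $\lambda_j\neq\lambda$, put $\zeta_j:=e^{-\lambda_jT}$. Lemma~\ref{lem:exp} gives $|\zeta-\zeta_j|\approx e^{-\min(\alpha,\alpha_j)T}$ for typical $T$, and for all large $T$ in the real case. By a finite Neumann series, the inverse of $Z-\zeta_jI$ on $V_\lambda$ has norm $\lesssim e^{\min(\alpha,\alpha_j)T}$. The inverse of $\zeta^{d-1}\chi_1(Z)$ on $V_\lambda$ thus has norm $\lesssim e^{(F(\alpha)-\alpha)T}$. The right-hand side of (\ref{eq:interpolation}) lies in $V_\lambda$ and has norm $\lesssim e^{-(h(\alpha)+N\alpha)T}$. Hence (\ref{eq:interpolation}) has a solution with
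$$|\eta_l|\lesssim e^{(F(\alpha)-h(\alpha)-L\alpha)T}\leq e^{\gamma T},$$
by the first inequality in (\ref{eq:sandwich}). In particular, the coefficients of $y$ are $\lesssim e^{\gamma T}$.

\emph{Step 4: division between the channels.} At $\omega=\pm w_k$,
$$|\zeta^{d-1-l}(\omega-\zeta)^l|\lesssim\max(w_k,|\zeta|)^{d-1}\leq\frac{\max(w_k,|\zeta|)^d}{w_k}.$$
Bounding each factor of $\chi_1(\omega)$ by $2\max(w_k,|\zeta_j|)$, we get $|y(\omega)|\lesssim e^{(\gamma-F(\beta_k))T}/w_k$. By (\ref{eq:derivative}) and the second inequality in (\ref{eq:sandwich}), the numbers $c_\omega:=y(\omega)/(a_1a_2)'(\omega)$ satisfy $|c_\omega|\lesssim e^{\gamma T}$.

Let $y_1$ be the quotient in the Euclidean division of $y$ by $a_1a_2$. Its coefficients are $\lesssim e^{\gamma T}$, because $a_1a_2$ is monic with bounded coefficients. Lagrange interpolation of the remainder gives $y=a_1f_1+a_2f_2$, with
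$$f_1=a_2y_1+\sum_{k=1}^\mu\frac{c_{-w_k}\,a_2}{z+w_k},\qquad f_2=\sum_{k=1}^\mu\frac{c_{w_k}\,a_1}{z-w_k}.$$
These are polynomials of bounded degree with coefficients $\lesssim e^{\gamma T}$, as required in Step 2.\hfill$\blacksquare$

\end{document}
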